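# Flow with Feedback: Lossless Primitive Discovery in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based offline reinforcement learning (RL) shortens the horizon by labeling each logged sub-trajectory with a latent primitive and learning a policy over the labels. This is sound only if executing a label reproduces the sub-trajectories that received it. An invertible map of action sequences guarantees this in deterministic environments. In stochastic environments, we show that open-loop flows, action chunks and all other memoryless decoders can have constant error, however long the skills are. We then construct *closed-loop flows*, which update the latent variable after every action. For every regular parametric family of feedback skills, they reproduce each skill and label the data with total variation error $\tilde O(c^{-1/2})$, where $c$ is the skill length. They use no model of the dynamics or of how the logged skills were chosen. This rate is optimal up to logarithms. For linear-Gaussian skills we give an exact flow and determine the smallest coverage cost that any exact primitives can have. As a consequence, we obtain a performance bound for hierarchical learning from unlabeled data in which the primitive and representation errors decrease with the skill length.

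## 1 Introduction

Offline RL learns to act from logged experience, which matters wherever trial and error is costly or unsafe. Long horizons are a central obstacle, because errors accumulate over many Bellman backups.

Logged behavior often consists of recurring skills, and a popular remedy exploits this structure (Pertsch et al. 2020; Ajay et al. 2021). One cuts the data into segments of length $c$, encodes each segment as a latent action, and runs offline RL on the shorter problem. Yang et al. (2023a) argue that such primitives should be *lossless*: they should represent the logged behavior faithfully and keep control of the original policy space. Their method, LPD, maps latents invertibly to action sequences. Their analysis trades a shorter horizon against primitive and representation terms that grow with $c$.

Two difficulties remain. First, a skill in a stochastic environment reacts to noise. A label computed in hindsight can then record the noise along with the skill, and the high-level policy will try to select that noise as if it were an action. Second, the skills in the data are unlabeled, and the rule that chose them is unknown. The bound on the primitive error in Yang et al. (2023a) invokes a likelihood guarantee for observed labels, so it does not address this. We therefore ask:

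> *Can unlabeled behavior in a stochastic environment be turned into temporally extended primitives that lose nothing, and what is the least they must cost?*

In this paper, we answer this question for parametric families of feedback skills.

- **Lossless primitives exist.** One encoder and decoder achieve error $\tilde O(c^{-1/2})$, simultaneously for all logging policies and all regular environments (Theorem 1).
- **The rate and the design are necessary.** No method beats $c^{-1/2}$, and every memoryless decoder has constant error. For linear-Gaussian skills with exogenous states, vanishing error is possible exactly when the Fisher information of a segment concentrates (Theorem 2).
- **The coverage cost has an exact formula.** For linear-Gaussian skills it is the value of a log-determinant program, and our flow attains it (Theorem 3).
- **The errors shrink with the skill length.** Offline RL on our labels competes with hierarchical policies over the true hidden skills (Theorem 4).

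The idea is to treat the latent variable as a reservoir of evidence about the skill. Each action withdraws the evidence it reveals, much as in sampling without replacement. The main technical step is a Gaussian coupling with logarithmic error that runs online, although the environment reveals the states one at a time.

## 2 Related Work

**Offline RL.** Pessimism gives guarantees against every policy covered by the data. We use the algorithm of Xie et al. (2021) at the high level. The danger of hindsight labels under stochastic dynamics was highlighted by Paster et al. (2022). Yang et al. (2023b) show that labels independent of the environment's randomness avoid it, and they impose this as a training constraint. We construct labels that are approximately independent in this sense, are also lossless, and work for every logging policy.

**Hierarchical learning.** OPAL (Ajay et al. 2021) decodes a fixed latent with a Markov policy. LPD (Yang et al. 2023a) and Q-chunking (Li, Zhou and Levine 2025) use open-loop action sequences. Li, Park and Levine (2025) control the bias of chunked critics when the data are nearly consistent with open-loop execution. Song et al. (2026) balance chunked backups against reactive control. To our knowledge, no earlier construction has vanishing label error for closed-loop skills selected by an arbitrary unknown rule.

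**Comparison of experiments.** Our tools come from statistics. Comparing experiments by coupling their likelihood ratios is due to Le Cam (1986). Nussbaum (1996) combines this with sample splitting and with couplings in the style of Komlós, Major and Tusnády (1975). Zhai (2018) obtains a logarithmic transport bound by replacing one summand at a time. Those constructions may inspect the whole sample, whereas our decoder must act before it sees the next state. Simulating adaptive Gaussian queries from a single Gaussian also appears, for a scalar parameter, in differential privacy (Smith and Thakurta 2022). Our exact flow is a matrix form of that idea.

## 3 Preliminaries

We consider a discounted MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ on standard Borel spaces, with rewards in $[0,r_{\max}]$ and a known initial distribution $\mu_0$. The discounted return of a policy is $J(\cdot)$. A segment is $\tau=(s_0,a_0,\dots,a_{c-1},s_c)$, and $h_t=(s_0,a_0,\dots,s_t)$ is its history. Matrix norms are Frobenius norms.

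We are given a family of skills $\beta_\theta(a\mid h)$ with $\theta\in\mathbb R^d$, and a set $\Theta$ of parameters in use. Let $P_{s,\theta}$ be the law of a segment that starts at $s$ and follows $\beta_\theta$. The dataset $\mathcal D_{\rm low}$ contains $N$ independent segments with their rewards. Each is generated by drawing $(s,\theta)\sim\mu$ and then $\tau\sim P_{s,\theta}$. The parameter $\theta$ is not recorded. The *logger* $\mu$ is an arbitrary unknown distribution on $\mathcal S\times\Theta$.

A *primitive model* has two parts. The *encoder* $q(dz\mid\tau)$ labels a segment. The *decoder* receives a latent $z$ and outputs each $a_t$ before seeing $s_{t+1}$. It may use memory and randomness. Let $K_{s,z}$ be the law of the segment it produces from $s$. The *hyper-MDP* has actions $z$ and discount $\gamma^c$, and it draws its reward $\sum_{t<c}\gamma^tr_t$ and next state $s_c$ from $K_{s,z}$.

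**Definition 1 (Lossless primitives).** A primitive model is *$\varepsilon$-lossless* if for every $s$ and $\theta\in\Theta$ there is a distribution $\nu_{s,\theta}$, called the *code* of $\theta$, such that
$$
\mathrm{TV}\big(P_{s,\theta}(d\tau)\,q(dz\mid\tau),\ \nu_{s,\theta}(dz)\,K_{s,z}(d\tau)\big)\le\varepsilon. \tag{1}
$$

Averaging (1) over $\mu$ shows that a relabeled segment is within $\varepsilon$ of a true sample from the hyper-MDP. Conversely, requiring this for every logger gives (1), because $\mu$ may be a point mass. The marginal on $\tau$ shows that decoding $z\sim\nu_{s,\theta}$ reproduces the skill $\theta$. We take codes to be measurable in $(s,\theta)$ and drop $s$ when it is fixed.

A decoder is *memoryless* if it draws $a_t\sim\kappa_t(\cdot\mid s_0,s_t,z)$ with fresh randomness. The latent space is unrestricted, so this covers OPAL, LPD and action chunks.

**Assumption 1 (Regular skills).** Let $\Theta^+$ be the closed 1-neighborhood of $\Theta$. There are constants $0<\lambda\le1\le L$ with the following properties.

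1. *Smoothness.* The densities $\beta_\theta(a\mid h)$ are positive and $C^3$ in $\theta$. For each $h$ and $\theta\in\Theta^+$, the first three derivatives of $\log\beta$ on the unit ball around $\theta$ are bounded by a function $M(a)$ with $\mathbb E_{\beta_\theta}M^4\le L$. The score $\ell_\theta=\nabla\log\beta_\theta$ has mean zero. The Fisher information $\mathcal I_\theta(h)=\mathbb E\,\ell_\theta\ell_\theta^\top=-\mathbb E\,\nabla^2\log\beta_\theta$ is $L$-Lipschitz on $\Theta^+$.
2. *Averaging.* For each initial state there is an $L$-Lipschitz map $G$ on $\Theta^+$, with $\lambda I\preceq G(\theta)\preceq LI$, such that for all $\theta\in\Theta^+$, all $h_t$ and all $m\le c-t$,
$$
\mathbb E_\theta\Big[\big\|\textstyle\sum_{u=t}^{t+m-1}(\mathcal I_\theta(h_u)-G(\theta))\big\|^2\,\Big|\,h_t\Big]\le Lm .
$$
3. *Estimability.* A given estimator $\hat\theta$, computed from the first $\lfloor c/2\rfloor$ steps, satisfies $P_{s,\theta}(|\hat\theta-\theta|^2>L\log c/c)\le L/\sqrt c$ for all $s$ and $\theta\in\Theta$.

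The learner knows $\lambda$ and $L$, but not $G$. Only the Fisher information has to average out. The state itself need not mix.

For example, suppose the skills see a component $o_t$ of the state, such as joint angles, that is a controlled Markov chain with a uniform Doeblin condition. The rest of the state, such as the position in a maze, may be arbitrary. Take $\beta_\theta(a\mid o)\propto e^{\theta^\top\phi(o,a)}$ with finitely many actions, bounded $\phi$, compact convex $\Theta$, and nondegenerate stationary Fisher information. Part 1 is immediate. Part 2 follows from geometric ergodicity and the Lipschitz dependence of the stationary law on the kernel. Part 3 holds for maximum likelihood, by strong concavity and Azuma's inequality.

We also study a special family in closed form.

**Definition 2 (Linear-Gaussian skills).** The action is $a_t=F(h_t,\xi_t)$ with $\xi_t\sim\mathcal N(\Phi_t^\top\theta,I)$. Here $F(h,\cdot)$ is any invertible map, and $\Phi_t=\Phi(s_t)$ is a feature matrix with $d$ rows. The information of a state path $\omega=(s_0,\dots,s_{c-1})$ is $V(\omega)=\sum_{t<c}\Phi_t\Phi_t^\top$.

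## 4 Theoretical Analysis

Following Yang et al. (2023a), we distinguish three errors. The *representation error* arises when the decoder cannot reproduce a skill. The *primitive error* arises when the relabeled data differ from what the decoder does. The *offline error* comes from finite data. Definition 1 controls the first two, so we begin with it.

In Lemmas 1 and 2 and Theorem 1, Assumption 1 holds and $C$ denotes constants depending only on $d,\lambda,L$.

Fix a *center* $\bar\theta\in\Theta^+$, a history $h$, and the *block* formed by the next $n\ge2$ steps. Let $S$ be the sum of the scores $\ell_{\bar\theta}(a_t\mid h_t)$ over the block. Its typical size is $\sqrt n$. Our first lemma says that $S$ can be fixed in advance, up to logarithmic error, without changing the law of the behavior.

**Lemma 1 (Causal Gaussian coupling).** There are a block decoder and a block encoder with latent $x\in\mathbb R^d$, neither depending on the dynamics, with the following property. If $x\sim\mathcal N(0,I)$, then the decoded block has exactly the law $P_{\bar\theta}(\cdot\mid h)$, the encoder is the conditional law of $x$ given the block, and
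$$
\mathbb E\big|S-\sqrt n\,G(\bar\theta)^{1/2}x\big|\le C\log n .
$$

Shifting the mean of $x$ therefore has nearly the same effect as changing the skill.

**Lemma 2.** Let $\Delta=\theta-\bar\theta$ satisfy $n|\Delta|^2\le1$ and $v:=n\Delta^\top G(\bar\theta)\Delta\le1$. Then the pair of Lemma 1 satisfies (1) on the block, with code $\mathcal N(\sqrt n\,G(\bar\theta)^{1/2}\Delta,I)$ and error at most $C|\Delta|\log n+e^{-1/(8v)}$.

It remains to find a center for each block. A center fitted to the block itself would carry hindsight into the decoder. We let each half of the segment supply the center for the other, which gives our main result.

**Theorem 1.** There is a primitive model, built only from $\beta,\Theta,\hat\theta,\lambda,L$ and $c$, that is $\varepsilon_c$-lossless in every environment satisfying Assumption 1, where
$$
\varepsilon_c\le C\,\frac{(\log c)^{7/2}}{\sqrt c}\qquad(c\ge2).
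$$
Its latent dimension is at most $C\log^2c$.

The obvious alternative is to label each segment with an estimate of $\theta$ and decode with $\beta$ itself. That decoder is memoryless when the skills are Markov, and the next theorem rules it out.

Call the states *exogenous* if their law does not depend on the actions. The *coin environment* has $s_0=1$, independent fair bits $s_1,s_2,\dots$, and skills $a_t\sim\mathcal N(\theta s_t,1)$ with $\Theta=\mathbb R$. It satisfies Assumption 1 with absolute constants.

**Theorem 2.**

(a) Consider linear-Gaussian skills with $\Theta=\mathbb R^d$, a fixed initial state, exogenous states, and $V\succ0$ almost surely. Let $V'$ be an independent copy of $V$, and put $\eta=\mathbb E\,(1-\lambda_{\min}(V'^{-1}V))_+$. The infimum $\varepsilon^*$ of the errors of all primitive models satisfies
$$
\eta/9\ \le\ \varepsilon^*\ \le\ 4(d\eta)^{1/3}.
$$
In the coin environment, $\varepsilon^*=\Omega(c^{-1/2})$.

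(b) In the coin environment, for all large $c$, every primitive model with a memoryless decoder has error at least $10^{-4}$.

Both lower bounds allow the model to know the dynamics. Thus Theorem 1 is optimal up to logarithms, and both its averaging condition and its use of memory are needed in general.

We next ask how much coverage lossless primitives must give up. This question arises even when the logger is known. Take linear-Gaussian skills with $\theta\sim\mathcal N(0,\sigma^2I)$, and let $\Omega$ be a nonempty set of state paths from a fixed initial state.

A decoder with codes $\nu_\theta$ is *exact on $\Omega$* if, for every $\theta$ and $\omega\in\Omega$, feeding it the states $\omega$ and $z\sim\nu_\theta$ gives the same law of actions as $\beta_\theta$. Its *price* is
$$
\mathbb E_\theta\,\mathrm{KL}(\nu_\theta\,\|\,\bar\nu)=I(\theta;z),\qquad\text{where }\bar\nu=\mathbb E_\theta\nu_\theta .
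$$
This is the average log density ratio between the code of a skill and the latent distribution of the data.

**Theorem 3.** Suppose $V$ is bounded on $\Omega$. The minimum price over all decoders and codes that are exact on $\Omega$, with arbitrary latent spaces, equals
$$
\min\Big\{\tfrac12\log\det(I+\sigma^2\Sigma)\ :\ \Sigma\succeq V(\omega)\text{ for all }\omega\in\Omega\Big\}.
$$
It is attained by the flow (2) below, whose latent has dimension $d$.

Theorem 3 holds for every $c$ and needs no averaging condition. If the path $\omega$ were known in advance, the price would be $\frac12\log\det(I+\sigma^2V(\omega))$. The whole cost of committing early is that one matrix must dominate the information of every possible future. Memoryless decoders can cost far more.

**Proposition 1.** Let $c=k+1$ with $k\ge d\ge2$, and let $\sigma^2=1/k$. Let $\Phi(s_0)=0$, let $s_1,\dots,s_k$ be independent and uniform on $\{1,\dots,d\}$, and let $a_t\sim\mathcal N(\theta_{s_t},1)$ for $t\ge1$. Let $\Omega$ consist of the paths that visit each state at most $2k/d$ times. It has probability at least $1-de^{-k/(3d)}$. On $\Omega$:

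- the flow (2) is exact with price at most $1$;
- every exact memoryless decoder has price at least $\frac d2\log2$;
- every exact memoryless decoder that ignores $t$ has infinite price;
- no open-loop decoder is exact.

Since the price is a log density ratio, this gap is exponential in $d$.

Finally, we include the offline error. Let $\pi(d\theta\mid s)$ choose a true skill in $\Theta$ every $c$ steps. Let $d^\pi$ be its normalized $\gamma^c$-discounted occupancy over $(s,\theta)$, and put $C_\pi=\mathbb E_\mu(\mathrm dd^\pi/\mathrm d\mu)^2$. This is the coverage that a learner would have if the skills were labeled. The latent counterpart of $\pi$ is $\bar\pi(\cdot\mid s)=\int\nu_{s,\theta}\,\pi(d\theta\mid s)$.

We use a finite class $\Pi$ of latent policies and a finite class $\mathcal F$ of critics with values in $[0,r_{\max}/(1-\gamma)]$. We make the standard assumptions in the hyper-MDP: for each $\pi'\in\Pi$, the class $\mathcal F$ contains $Q^{\pi'}$ and is closed under the Bellman operator $\mathcal T^{\pi'}$.

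**Theorem 4.** Relabel the data with an $\varepsilon$-lossless model and run the algorithm of Appendix A. With probability at least $1-\delta$, its output $\hat\pi$ satisfies, for every $\pi$ with $\bar\pi\in\Pi$,
$$
J(\pi)-J(\hat\pi)\le\frac{r_{\max}}{(1-\gamma)(1-\gamma^c)}\Bigg(\underbrace{5\sqrt{\frac{C_\pi\iota}{N}}}_{\text{Offline}}+\underbrace{4\sqrt{C_\pi\varepsilon}}_{\text{Primitive}}+\underbrace{\varepsilon}_{\text{Representation}}\Bigg),
$$
where $\iota=\log(2|\mathcal F|^2|\Pi|/\delta)$.

All proofs are in Appendix B. With $\varepsilon=\varepsilon_c$, Theorem 4 keeps the horizon factor $1/(1-\gamma^c)$ of Yang et al. (2023a). Their other two terms carry a factor $c(c+1)$, whereas ours tend to zero with $c$ at fixed coverage. If the family contains an optimal policy, we may take it as $\pi$.

## 5 Method

### 5.1 An Exact Closed-Loop Flow

We begin with linear-Gaussian skills. Fix a budget matrix $\Sigma\succeq0$, and start from $y_0=z$ and $R_0=\Sigma$. After seeing $s_t$, the decoder draws
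$$
\begin{aligned}
\xi_t&\sim\mathcal N\big(\Phi_t^\top R_t^+y_t,\ I-\Phi_t^\top R_t^+\Phi_t\big),\\
y_{t+1}&=y_t-\Phi_t\xi_t,\qquad R_{t+1}=R_t-\Phi_t\Phi_t^\top,
\end{aligned}\tag{2}
$$
and plays $F(h_t,\xi_t)$. Here $R^+$ is the pseudoinverse. If $R_{t+1}$ would fail to be positive semidefinite, the decoder acts arbitrarily from then on. The code of $\theta$ is $\mathcal N(\Sigma\theta,\Sigma)$.

The vector $y_t$ is the evidence about $\theta$ that remains, and $R_t$ is its information. Subtracting what each action reveals cancels the correlation that a shared latent would otherwise create between actions.

### 5.2 Lossless Primitive Discovery

For general skills, the scores are not Gaussian and the right budget is unknown. We correct the first problem by a small transport at each step. We correct the second by re-estimating the budget a logarithmic number of times. Write $\mathrm{Proj}$ for the projection onto the symmetric matrices between $\lambda I$ and $LI$.

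**Algorithm 1: Block decoder with center $\bar\theta$, length $n$ and latent $x$**

Count time from the start of the block. Write $\ell_u$ and $\mathcal I_u$ for the score and information at $\bar\theta$ and $h_u$. Set $t=0$ and $w=\sqrt n\,x$. While $r:=n-t\ge2$, run the following *phase*.

1. Set $m=\min\{\max(t,1),\lfloor r/2\rfloor\}$. Set $\hat G=\mathrm{Proj}(\frac1t\sum_{u<t}\mathcal I_u)$, or $\hat G=\lambda I$ if $t=0$.
2. Set $y=\hat G^{1/2}w$ and $R=r\hat G$.
3. For $u=t,\dots,t+m-1$, call the step *active* if $R-\mathcal I_u\succeq\frac{\lambda r}4I$.
   - If it is active, consider independent $a\sim\beta_{\bar\theta}(\cdot\mid h_u)$ and $y'\sim\mathcal N(0,R-\mathcal I_u)$. Couple $\ell_u(a)+y'$ with $Y\sim\mathcal N(0,R)$ by the standard maximal coupling. Draw $(a,y')$ conditionally on $Y=y$. Play $a$, and set $y\leftarrow y'$ and $R\leftarrow R-\mathcal I_u$.
   - Otherwise, play a fresh $a\sim\beta_{\bar\theta}(\cdot\mid h_u)$.
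4. Set $w\leftarrow\sqrt{r-m}\,R^{-1/2}y$ and $t\leftarrow t+m$.

At the last step, play a fresh action from $\beta_{\bar\theta}$.

The block encoder runs this procedure backward. All the matrices are functions of the observed history. It draws the final $w\sim\mathcal N(0,I)$, inverts each rescaling, and at each active step draws $Y$ conditionally on $(a,y')$. For centers outside $\Theta^+$, we define both procedures arbitrarily.

We now assemble the model of Theorem 1. Set
$$
\rho^2=\max(L,4d/\lambda)\,\frac{\log c}c,\qquad n_0=\Big\lfloor\frac1{16L\rho^2\log c}\Big\rfloor .
$$
The first half of the segment consists of $\lfloor c/2\rfloor$ steps. Split each half into blocks of lengths $n_j\in[n_0,2n_0]$. From the first half, compute $\hat\theta$ and let $\tilde G$ be the projection of the average of $\mathcal I_{\hat\theta}(h_t)$.

**Encoder.**

1. Encode each second-half block with center $\hat\theta$, obtaining $x_j$. Store $z_j=\hat\theta+(n_j\tilde G)^{-1/2}x_j$.
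2. Let $\bar\theta$ be the average of these $z_j$, weighted by $n_j$.
3. Encode each first-half block with center $\bar\theta$, and store the result as $z_j$.

**Decoder.**

1. Compute $\bar\theta$ from the latent $z=(z_j)_j$, and decode the first half with this center.
2. Compute $\hat\theta$ and $\tilde G$ from the half just played.
3. Decode the second half with center $\hat\theta$ and latents $x_j=(n_j\tilde G)^{1/2}(z_j-\hat\theta)$.

### 5.3 High-Level Offline Policy Learning

We encode every segment and form $\mathcal D_{\rm hi}=\{(s_0,z,\sum_{t<c}\gamma^tr_t,s_c)\}$. Any offline RL method can be run on these tuples with discount $\gamma^c$ and without importance weights. At deployment, the learned policy picks $z$ every $c$ steps, and the decoder reacts to each intermediate state.

## 6 Conclusion

We have shown that lossless primitives are attainable in stochastic environments. They require a decoder with memory, and their optimal error is $c^{-1/2}$ up to logarithms. For linear-Gaussian skills, their minimum coverage cost is given exactly by a log-determinant program.

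Our results treat the parametric family as given, and Theorem 4 assumes a suitable critic class for the induced hyper-MDP. We have not optimized the dependence on $d$ in Theorem 1 or tested the construction empirically. Learning the family together with the labels is a natural next problem.

## Appendix A: Offline Algorithm

This is the algorithm of Xie et al. (2021) with a wider tolerance. Rescale rewards so that $r_{\max}/(1-\gamma)=1$. For tuples $(s,z,\bar r,s')\in\mathcal D_{\rm hi}$, define
$$
\mathcal L_{\pi'}(g,f)=\frac1N\sum\big(g(s,z)-\bar r-\gamma^cf(s',\pi')\big)^2 .
$$
Put $\alpha=3\varepsilon+6\iota/N$ and
$$
\mathcal V(\pi')=\Big\{f\in\mathcal F:\ \mathcal L_{\pi'}(f,f)-\min_{g\in\mathcal F}\mathcal L_{\pi'}(g,f)\le\alpha\Big\}.
$$
Among the policies with nonempty $\mathcal V(\pi')$, return one that maximizes $\min_{f\in\mathcal V(\pi')}\mathbb E_{s\sim\mu_0}f(s,\pi')$.

## Appendix B: Missing Proofs

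We use the standard inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|/(2\sqrt b)$ for $A,B\succeq bI$. We first bound the cost of one active step.

**Lemma 3.** Let $X$ have mean zero, covariance $\mathcal I$ and $\mathbb E|X|^4\le L$. Let $y'\sim\mathcal N(0,R')$ be independent of $X$, with $\frac{\lambda r}4I\preceq R'\preceq LrI$ and $r\ge1$. Under the maximal coupling of $X+y'$ with $Y\sim\mathcal N(0,R'+\mathcal I)$,
$$
\mathbb E|Y-X-y'|\le C/r .
$$

*Proof.* Let $p$ and $\tilde p$ be the densities of $Y$ and $X+y'$. On the event that these variables differ, their subdensities are $(p-\tilde p)_+$ and $(\tilde p-p)_+$. So the expectation is at most
$$
\int|y|\,|p-\tilde p|\,dy=\int f\,(p-\tilde p)\,dy,\qquad f(y)=|y|\,\mathrm{sign}(p(y)-\tilde p(y)).
$$
Put $g(b)=\mathbb Ef(b+y')$. The last integral equals $\mathbb Eg(X')-\mathbb Eg(X)$, where $X'\sim\mathcal N(0,\mathcal I)$. Differentiating the Gaussian density three times gives
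$$
\|D^3g(b)\|\le C(|b|+\sqrt r)\,r^{-3/2}.
$$
Expand $g$ at zero. The terms of order at most two cancel, because $X$ and $X'$ share their first two moments. Both have bounded fourth moments, so the remainders are at most $C/r$. ∎

### B.1 Proof of Lemma 1

**Exactness.** We claim that, given the history, $w\sim\mathcal N(0,rI)$ between phases and $y\sim\mathcal N(0,R)$ within a phase. This holds initially, and the rescalings preserve it.

At an active step, the input has the law of $Y$. Hence the outputs are independent, with $a\sim\beta_{\bar\theta}$ and $y'\sim\mathcal N(0,R-\mathcal I_u)$. An inactive step leaves $y$ alone. Given the history and the action, the next state is independent of all internal variables. The claim follows by induction. In particular, every action has conditional law $\beta_{\bar\theta}$.

Each operation depends on older internal variables only through the current one and the history. The same induction therefore shows that, given the history and the current variable, the older ones follow the backward kernels. At the end, $w\sim\mathcal N(0,I)$ is independent of the block. So the encoder is the conditional law of $x$.

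**One phase.** Write $G=G(\bar\theta)$, and let $w,w'$ be the values before and after a phase. Let $S_{\rm ph}$ and $V_{\rm ph}$ be the sums of its scores and informations. Subscripts "act" and "in" restrict these sums to active and inactive steps.

The actions follow $\beta_{\bar\theta}$, so part 2 of Assumption 1 applies. Since projection is nonexpansive and $m\le\max(t,1)$,
$$
\mathbb E\|\hat G-G\|^2\le C/m,\qquad\mathbb E\|V_{\rm ph}-m\hat G\|^2\le Cm. \tag{3}
$$
At every step of the phase,
$$
R-\mathcal I_u\succeq r\hat G-V_{\rm ph}\succeq\big(\lambda r/2-\|V_{\rm ph}-m\hat G\|\big)I .
$$
By Chebyshev's inequality, some step is inactive with probability at most $Cm/r^2$. The expected number of inactive steps is thus at most $C$. Activity is determined before the action is drawn, so orthogonality of martingale differences gives
$$
\mathbb E|S_{\rm in}|^2=\mathbb E\,\mathrm{tr}\,V_{\rm in}\le C. \tag{4}
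$$

At each active step put $e_u=y-\ell_u(a_u)-y'$. Let $y_{\rm end}$ and $R_{\rm end}=r\hat G-V_{\rm act}$ be the final values in the phase. Then
$$
\hat G^{1/2}(w-w')=S_{\rm ph}+E,\qquad E=-S_{\rm in}+\sum_ue_u+\big(y_{\rm end}-\hat G^{1/2}w'\big).
$$
Lemma 3 gives $\sum_u\mathbb E|e_u|\le Cm/r\le C$. The last term of $E$ equals
$$
\big(R_{\rm end}^{1/2}-((r-m)\hat G)^{1/2}\big)\,R_{\rm end}^{-1/2}y_{\rm end}.
$$
Given the history, $R_{\rm end}^{-1/2}y_{\rm end}$ is standard Gaussian. So this term has expected norm at most $C\,\mathbb E\|V_{\rm act}-m\hat G\|/\sqrt r$, which is at most $C$ by (3) and (4). Hence $\mathbb E|E|\le C$.

Let $B=G^{1/2}\hat G^{-1/2}$. We have $\|B\|\le C$, $\|B-I\|\le C\|\hat G-G\|$ and $\mathbb E|S_{\rm ph}|^2\le Cm$. By Cauchy–Schwarz and (3),
$$
\mathbb E\big|G^{1/2}(w-w')-S_{\rm ph}\big|=\mathbb E\big|(B-I)S_{\rm ph}+BE\big|\le C .
$$

**All phases.** Each phase after the first either doubles $t$ or replaces $r$ by $\lceil r/2\rceil$. There are therefore $O(\log n)$ phases. The differences $w-w'$ telescope to $\sqrt n\,x-w_{\rm final}$. Both $w_{\rm final}$ and the last score have bounded expected norm, which proves the lemma. ∎

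### B.2 Proof of Lemma 2

Let $\mathbb Q$ be the joint law of the block and $x$ in Lemma 1, and write $G=G(\bar\theta)$. The two laws in (1) have densities $A$ and $B$ with respect to $\mathbb Q$, where
$$
A=\prod_u\frac{\beta_\theta(a_u\mid h_u)}{\beta_{\bar\theta}(a_u\mid h_u)},\qquad B=\exp\big(\sqrt n\,\Delta^\top G^{1/2}x-v/2\big).
$$
The transition probabilities cancel. Since $(B-A)_+\le B\,|\log B-\log A|$,
$$
\mathrm{TV}=\mathbb E_{\mathbb Q}(B-A)_+\le\mathbb E_{\mathbb Q}[B\,1\{B>e\}]+e\,\mathbb E_{\mathbb Q}|\log A-\log B| .
$$
The first term is $\Pr(\mathcal N(v/2,v)>1)\le e^{-1/(8v)}$. For the second, Taylor's theorem gives
$$
\log A-\log B=\Delta^\top(S-\sqrt nG^{1/2}x)+\tfrac12\Delta^\top\Big(\sum_u\nabla^2\log\beta_{\bar\theta}+nG\Big)\Delta+O\Big(|\Delta|^3\sum_uM(a_u)\Big).
$$
The matrices $\nabla^2\log\beta_{\bar\theta}(a_u\mid h_u)+\mathcal I_u$ are martingale differences with bounded second moments. Together with part 2 of Assumption 1, this bounds the expected norm of the middle matrix by $C\sqrt n$. By Lemma 1,
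$$
\mathbb E_{\mathbb Q}|\log A-\log B|\le C\big(|\Delta|\log n+|\Delta|^2\sqrt n+n|\Delta|^3\big)\le C|\Delta|\log n .\qquad∎
$$

### B.3 Proof of Theorem 1

We may assume $c$ is large enough that $\rho\le1$ and $n_0\ge2$. Otherwise the claim follows by enlarging $C$. There are $k\le C\log^2c$ blocks, which gives the latent dimension.

Fix $s$ and $\theta\in\Theta$. For any center within $\rho$ of $\theta$, the choice of $n_0$ ensures $n_j\rho^2\le1$ and $v\le1/(8\log c)$. So Lemma 2 holds from every history with error
$$
\varepsilon_1\le C\rho\log c+1/c .
$$
The code in that lemma does not depend on the history at the start of the block. Replacing blocks one at a time therefore shows the following. Consecutive blocks with such a common center, together with their labels, are within $k\varepsilon_1$ of the process that draws independent latents from their codes and then decodes them.

We start from the left side of (1) and make three replacements.

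**Step 1: decode the second half.** Condition on the first half. Except with probability $L/\sqrt c$, the vector $\Delta=\theta-\hat\theta$ has $|\Delta|\le\rho$. At a further cost of $k\varepsilon_1$, we may then draw the second-half variables independently as
$$
x_j\sim\mathcal N\big(\sqrt{n_j}\,G(\hat\theta)^{1/2}\Delta,\ I\big) \tag{5}
$$
and generate the second half with the decoder.

**Step 2: make its latents independent of the first half.** Suppose instead that the second-half $z_j\sim\mathcal N(\theta,(n_jG(\theta))^{-1})$ are independent of each other and of the first half. The decoder then computes
$$
x_j\sim\mathcal N\big(\sqrt{n_j}\,\tilde G^{1/2}\Delta,\ \tilde G^{1/2}G(\theta)^{-1}\tilde G^{1/2}\big). \tag{6}
$$
On $\{|\Delta|\le\rho\}$, the matrices $\tilde G$, $G(\theta)$ and $G(\hat\theta)$ lie between $\lambda I$ and $LI$, and $\sqrt{n_j}|\Delta|\le1$. The Gaussian KL formula and Pinsker's inequality bound the distance between (5) and (6) by $C(\|\tilde G-G(\theta)\|+\rho)$. By the Lipschitz and averaging conditions,
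$$
\mathbb E\big[\|\tilde G-G(\theta)\|\,1\{|\Delta|\le\rho\}\big]\le L\rho+C/\sqrt c .
$$
This replacement therefore costs at most $Ck\rho$.

**Step 3: decode the first half.** Now $\bar\theta$ is independent of the first half. It is Gaussian with mean $\theta$ and covariance at most $2I/(\lambda c)$, so $\Pr(|\bar\theta-\theta|>\rho)\le2d/c$.

Condition on the second-half latents. The first half still follows $\beta_\theta$, and it is encoded with the fixed center $\bar\theta$. At a cost of $k\varepsilon_1+2d/c$, we may draw its latents independently from
$$
\mathcal N\big(\sqrt{n_j}\,G(\bar\theta)^{1/2}(\theta-\bar\theta),\ I\big)
$$
and decode them. When $|\bar\theta-\theta|>\rho$, we use standard Gaussians instead. The second half is generated from the first half and its own latents by the same kernel before and after this replacement, so it adds no error.

In the final process, all of $z$ is drawn first, from a law depending only on $(s,\theta)$, and the decoder then generates $\tau$. This is the right side of (1). The total cost is at most $Ck\rho\log c\le C(\log c)^{7/2}/\sqrt c$. ∎

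### B.4 Proof of Theorem 2

We first record the exactness of the flow, which is also used for Theorem 3.

**Lemma 4.** Feed the flow (2) a path with $V(\omega)\preceq\Sigma$, and let $z\sim\mathcal N(\Sigma\theta,\Sigma)$. Then the $\xi_t\sim\mathcal N(\Phi_t^\top\theta,I)$ and $y_c\sim\mathcal N(R_c\theta,R_c)$ are independent, and $z=\sum_t\Phi_t\xi_t+y_c$.

*Proof.* Take independent $\xi\sim\mathcal N(\Phi_t^\top\theta,I)$ and $y'\sim\mathcal N(R_{t+1}\theta,R_{t+1})$. Then $y=y'+\Phi_t\xi$ has law $\mathcal N(R_t\theta,R_t)$. The range of $\Phi_t$ lies in that of $R_t$, so
$$
\mathbb E[\xi\mid y]=\Phi_t^\top\theta+\Phi_t^\top R_t^+(y-R_t\theta)=\Phi_t^\top R_t^+y .
$$
The conditional covariance is $I-\Phi_t^\top R_t^+\Phi_t$. Thus (2) is the conditional law of $(\xi,y')$ given $y$, for every $\theta$. Induction on $t$ finishes the proof. ∎

**Part (a), upper bound.** Write $D(A,B)=(1-\lambda_{\min}(B^{-1}A))_+$. By averaging over $V'$, there is a fixed $G\succ0$ with $\mathbb E[D(V,G)+D(G,V)]\le2\eta$. For $u\in(0,1/2]$, except with probability $2\eta/u$,
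$$
(1-u)G\preceq V\preceq G/(1-u).
$$
Take $\Sigma=G/(1-u)$. On this event, $0\preceq R_c=\Sigma-V\preceq6uV$.

Let $\check\theta=V^{-1}\sum_t\Phi_t\xi_t$, which has law $\mathcal N(\theta,V^{-1})$ given the states. On the event above, encode by
$$
z=\sum_t\Phi_t\xi_t+\mathcal N(R_c\check\theta,R_c),
$$
and encode arbitrarily elsewhere. This differs from the law in Lemma 4 only by having $\check\theta$ in place of $\theta$. Given the states, the distance is at most $\frac12\mathbb E|R_c^{1/2}(\check\theta-\theta)|\le\frac12\sqrt{6ud}$. Hence
$$
\varepsilon^*\le2\eta/u+\tfrac12\sqrt{6ud}.
$$
Choose $u=(\eta^2/d)^{1/3}$, or let $u\to0$ if $\eta=0$. If this choice exceeds $1/2$, the claimed bound exceeds $1$.

**Part (a), lower bound.** Take an $\varepsilon$-lossless model. Draw $\tau\sim P_\theta$ with state path $\omega$ and encode it. Decode the label in an independent copy of the environment, obtaining $\tau'$ with information $V'$.

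On the right side of (1), the state path is independent of $z$. So $(\omega,z)$ is within $\varepsilon$ of an independent pair with $z\sim\nu_\theta$. Applying (1) again, $(\omega,\tau')$ is within $2\varepsilon$ of an independent pair with $\tau'\sim P_\theta$.

Put $\chi=\lambda_{\min}(V'^{-1}V)$. Choose a unit vector $b$, as a function of $(V,V')$, with $b^\top V'^{-1}b=\chi\,b^\top V^{-1}b$. Consider the event
$$
E=\Big\{\chi<1,\ \ |b^\top(\check\theta(\tau')-\theta)|^2\le b^\top V'^{-1}b\Big\}.
$$
Write $\Psi(x)=\Pr(|\mathcal N(0,1)|\le x)$. For every $\theta$, the previous paragraph gives
$$
\Pr(E)\ge\Psi(1)\Pr(\chi<1)-2\varepsilon .
$$

Now let $\theta\sim\mathcal N(0,\sigma^2I)$. The segment $\tau'$ was produced from $\tau$ without access to $\theta$. Given $(\tau,\tau')$, the parameter is therefore Gaussian with covariance $(V+\sigma^{-2}I)^{-1}$. An interval of given length has the most Gaussian mass when it is centered at the mean. Letting $\sigma\to\infty$ gives
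$$
\Psi(1)\Pr(\chi<1)-2\varepsilon\le\mathbb E\big[1\{\chi<1\}\Psi(\sqrt\chi)\big].
$$
For $\chi<1$ we have $\Psi(1)-\Psi(\sqrt\chi)\ge0.48(1-\sqrt\chi)\ge0.24(1-\chi)$. Thus $\varepsilon\ge\eta/9$.

In the coin environment, $V=1+\mathrm{Bin}(c-1,\frac12)$. So $\eta\ge\mathbb E(V'-V)_+/c=\Omega(c^{-1/2})$.

**Part (b).** Consider the two skills $\theta_0=0$ and $\theta_1=c^{-1/2}$. Let $\mathbb P_i$ and $\mathbb Q_i$ be the left and right sides of (1) for $\theta_i$. Then $\mathbb P_1=A\,\mathbb P_0$, where
$$
\log A=\sum_ts_t(\theta_1a_t-\theta_1^2/2).
$$
Let $g(z)=d\nu_{\theta_1}/d\nu_{\theta_0}$, with $g=\infty$ on the singular part. This is the likelihood ratio of $\mathbb Q_1$ to $\mathbb Q_0$. We show that a small error forces $A\approx g$, and that a memoryless decoder cannot achieve this.

Let $E=\{1/2\le A\le2\}$ and $u=1/100$. Under $\mathbb P_0$, the law of $\log A$ tends to $\mathcal N(-\frac14,\frac12)$. So $\mathbb Q_0(E)\ge0.6-\varepsilon$ for large $c$. For every event $E'\subseteq E$, two uses of (1) give
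$$
\Big|\mathbb Q_1(E')-\int_{E'}A\,d\mathbb Q_0\Big|\le3\varepsilon .
$$
Apply this to $E\cap\{A>e^ug\}$ and to $E\cap\{A<e^{-u}g\}$. It yields
$$
\mathbb Q_0\big(E\cap\{|\log A-\log g|>u\}\big)\le\frac{12\varepsilon}{1-e^{-u}}. \tag{7}
$$

Because the decoder is memoryless, we can generate $\mathbb Q_0$ in the following order. First draw $z$, $a_0$, and for every $t\ge1$ the action $\tilde a_t$ that would be played if $s_t=1$. Then draw the fair bits $s_t$.

Under $\mathbb P_0$, with probability $1-o(1)$, at least $c/10$ steps $t\ge1$ have $s_t=1$ and $|a_t|\ge1$. So under $\mathbb Q_0$, except with probability $\varepsilon+o(1)$, at least $c/10$ of the coefficients $\theta_1\tilde a_t-\theta_1^2/2$ have magnitude at least $1/(2\sqrt c)$.

We use the theorem of Erdős (1945). If $k$ coefficients have magnitude at least $b$, then their sum weighted by independent fair bits lies in any open interval of length $b$ with probability at most $k^{-1/2}$. A closed interval of length $2u$ is covered by at most $8u\sqrt c+2$ open intervals of length $1/(2\sqrt c)$. Since $g$ is fixed before the bits are drawn,
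$$
\mathbb Q_0(|\log A-\log g|\le u)\le26u+\varepsilon+o(1). \tag{8}
$$
Adding (7) and (8) gives $0.6-\varepsilon\le0.26+1208\varepsilon+o(1)$. Hence $\varepsilon\ge10^{-4}$ for large $c$. ∎

### B.5 Proof of Theorem 3

The minimum exists, because the feasible set is nonempty and closed and the objective is coercive on it. For any feasible $\Sigma$, Lemma 4 shows that the flow is exact on $\Omega$. Its latent is $z=\Sigma\theta+\mathcal N(0,\Sigma)$, so its price is $\frac12\log\det(I+\sigma^2\Sigma)$.

Conversely, take any exact decoder and codes, and put $\Gamma=\mathbb E\,\mathrm{Cov}(\theta\mid z)$. The Gaussian maximizes entropy at fixed covariance, so
$$
I(\theta;z)\ge\tfrac12\log\det(\sigma^2\Gamma^{-1}), \tag{9}
$$
where the right side is infinite if $\Gamma$ is singular.

Fix $\omega\in\Omega$. From $z$ alone we can run the decoder along $\omega$ and invert $F$. By exactness, this produces observations $\xi_t\sim\mathcal N(\Phi_t^\top\theta,I)$ that are independent given $\theta$. Their posterior mean has error covariance $(\sigma^{-2}I+V(\omega))^{-1}$. No randomized estimator based on $z$ improves on $\mathbb E[\theta\mid z]$, so
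$$
\Gamma\preceq(\sigma^{-2}I+V(\omega))^{-1}.
$$
This holds for every $\omega\in\Omega$. If the price is finite, then $\Sigma=\Gamma^{-1}-\sigma^{-2}I$ is therefore feasible, and the right side of (9) is its objective value. ∎

### B.6 Proof of Proposition 1

The probability of $\Omega$ follows from the Chernoff bound. The matrix $\Sigma=(2k/d)I$ is feasible and has price $\frac d2\log(1+2/d)\le1$.

Take an exact memoryless decoder, and let $m_{t,i}(z)$ be its mean action at time $t$ in state $i$. For any $t\ne t'$ in $\{1,\dots,k\}$, some path in $\Omega$ has $s_t=s_{t'}=i$. Along this path, the two actions are independent given $z$. By exactness, they are also independent $\mathcal N(\theta_i,1)$ variables given $\theta$.

So, given $\theta$, the variables $m_{t,i}(z)$ have mean $\theta_i$ and variance at most $1$, and they are uncorrelated across $t$. The estimator $\frac1{2k}\sum_tm_{t,i}(z)$ thus has mean squared error at most $(\sigma^2+1/k)/4=\sigma^2/2$. Hadamard's inequality and (9) give a price of at least $\frac d2\log2$.

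If the decoder ignores $t$, then $m_{t,i}(z)$ is uncorrelated with itself given $\theta$. It therefore equals $\theta_i$, and the price is infinite.

Finally, the law of $a_1$ under an open-loop decoder does not depend on $s_1$, whereas exactness requires its mean to be $\theta_{s_1}$. ∎

### B.7 Proof of Theorem 4

Use the normalization of Appendix A. Let $\bar\mu$ be the law of $(s,z)$ when $(s,\theta)\sim\mu$ and $z\sim\nu_{s,\theta}$. By (1), the law of a relabeled tuple is within $\varepsilon$ of the *ideal law*, which draws $(s,z)\sim\bar\mu$ and then takes one step of the hyper-MDP.

**Concentration.** Fix $f,g\in\mathcal F$ and $\pi'\in\Pi$. Put $Y=\bar r+\gamma^cf(s',\pi')$ and
$$
X=(g-Y)^2-(\mathcal T^{\pi'}f-Y)^2,\qquad D=\|g-\mathcal T^{\pi'}f\|_{L^2(\bar\mu)}^2 .
$$
Then $|X|\le1$. Under the ideal law, $\mathbb EX=D$ and $\mathbb EX^2\le4D$. Under the actual law, these moments change by at most $2\varepsilon$ and $\varepsilon$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all the empirical means $\hat X$ satisfy
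$$
|\hat X-D|\le2\varepsilon+\sqrt{\frac{2(4D+\varepsilon)\iota}N}+\frac{4\iota}{3N}\le\frac D2+\alpha .
$$
Taking $f=Q^{\pi'}$ shows that $Q^{\pi'}\in\mathcal V(\pi')$. Taking $g=f$ and using $\mathcal T^{\pi'}f\in\mathcal F$ shows that every $f\in\mathcal V(\pi')$ has $\|f-\mathcal T^{\pi'}f\|^2_{L^2(\bar\mu)}\le4\alpha$.

**Comparison.** Let $f$ attain the minimum in $\mathcal V(\bar\pi)$, and put $U(s)=f(s,\bar\pi)$. Since $Q^{\hat\pi}\in\mathcal V(\hat\pi)$, the choice of $\hat\pi$ gives $J(\hat\pi)\ge\mathbb E_{\mu_0}U$. Telescoping along the policy $\pi$ over the true skills,
$$
(1-\gamma^c)\big(J(\pi)-\mathbb E_{\mu_0}U\big)=\mathbb E_{(s,\theta)\sim d^\pi}\Big[\mathbb E_{P_{s,\theta}}[\bar r+\gamma^cU(s_c)]-U(s)\Big].
$$
By (1), replacing the skill by its decoded code changes the right side by at most $\varepsilon$. After this replacement it equals
$$
\mathbb E_{(s,\theta)\sim d^\pi}\,\mathbb E_{z\sim\nu_{s,\theta}}\big[(\mathcal T^{\bar\pi}f-f)(s,z)\big].
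$$
By Cauchy–Schwarz, this is at most
$$
\sqrt{C_\pi}\,\|\mathcal T^{\bar\pi}f-f\|_{L^2(\bar\mu)}\le2\sqrt{C_\pi\alpha}\le4\sqrt{C_\pi\varepsilon}+5\sqrt{C_\pi\iota/N}.
$$
Restoring the scale $r_{\max}/(1-\gamma)$ completes the proof. ∎
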